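# No-Regret Dynamics without a Norm: The Optimal Rate of Affine-Invariant Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe method minimizes a smooth convex function over a convex body at rate $1/T$ without being told in which norm the function is smooth. Nesterov's method achieves $1/T^2$, but it must be given the norm. We determine what is possible when a suitable Euclidean norm exists but is unknown. In dimension $d$, for $T$ up to order $d/\log d$, the optimal rate of deterministic first-order methods is $\min\{1/T,\,d/T^3\}$, up to a factor $\log d$. This is also the optimal rate of deterministic affine-invariant methods.

The upper bound comes from a new dynamic in the Fenchel game, which follows the regularized leader over ellipsoids instead of points. It minimizes any convex function whose Hessian is dominated by an unknown matrix $H$ at rate $R^2\operatorname{tr}(H)/T^3$, where $R$ is the radius of the domain. Like conjugate gradients on quadratics, it pays only additively for the large eigenvalues of $H$. The lower bound holds for quadratics, and for methods that know the feasible set completely. Up to logarithms, the same tools give the optimal rate $\min\{1,\sqrt d/T\}$ for non-smooth problems and the optimal regret $d^{1/4}\sqrt T$ for online learning.

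## 1 Introduction

This paper asks how much acceleration survives when an algorithm is not told the geometry of its problem. We are given a convex body $\mathcal K\subset\mathbb R^d$ and a first-order oracle for a convex function $f$. We are promised that, in *some* Euclidean norm, $f$ is $1$-smooth and $\mathcal K$ has diameter at most $1$. With that norm in hand, Nesterov's method [23] reaches error $O(1/T^2)$ after $T$ oracle calls. Without it, the Frank-Wolfe method [11, 15] reaches $O(1/T)$, because its iterates do not depend on the coordinates. Can one method have both the faster rate and the invariance?

The Fenchel game of Wang, Abernethy and Levy [27] shows where the difficulty lies. They derive both methods by letting two online learners play against each other. The learner who chooses gradients never needs a norm. The learner who chooses points needs none in Frank-Wolfe, but needs a regularizer in order to accelerate. Their Gauge Frank-Wolfe method builds this regularizer from $\mathcal K$ itself, which gives $O(1/T^2)$ when $\mathcal K$ is strongly convex. For a general symmetric body, the affine-invariant method of d'Aspremont, Guzmán and Jaggi [7] guarantees $O(d/T^2)$. Neither that bound nor the classical cutting-plane bounds improve on Frank-Wolfe before $T\approx d$.

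We show that the true rate is $\min\{1/T,\,d/T^3\}$, up to a factor $\log d$. So Frank-Wolfe is optimal for about $\sqrt d$ steps, even against methods with unlimited computation. After that a new method is polynomially faster. Nesterov's rate stays out of reach until $T$ is nearly $d$.

Section 2 states the result, which Table 1 summarizes. Section 3 introduces the learning strategies. Section 4 combines them into optimization algorithms, whose guarantees adapt to the whole spectrum of the unknown norm. Section 5 proves the lower bounds.

**Table 1.** Guarantees after $T$ rounds, with absolute constants omitted. The ranges of $T$ are given in Theorem 1.

| Problem | Norm known | Norm unknown: upper bound | Norm unknown: lower bound |
|---|---|---|---|
| Smooth | $\frac1{T^2}$ | $\min\{\frac1T,\frac d{T^3}\}$ | $\min\{\frac1T,\frac d{T^3\log d}\}$ |
| Non-smooth | $\frac1{\sqrt T}$ | $\min\{1,\frac{\sqrt d}T\}$ | $\min\{\frac1{\log d},\frac{\sqrt d}{T\sqrt{\log d}}\}$ |
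| Online regret | $\sqrt T$ | $d^{1/4}\sqrt T$ | $\frac{d^{1/4}\sqrt T}{(\log d)^{3/4}}$ |

## 2 Preliminaries

### 2.1 Convex analysis

**Norms and smoothness.** We write $|x|$ for the standard norm and $\|x\|_H=\sqrt{x^\top Hx}$ for $H\succ0$. A convex function $f:\mathbb R^d\to\mathbb R$ is *$H$-Lipschitz* if all its subgradients satisfy $\|y\|_{H^{-1}}\le1$. It is *$H$-smooth* if it is differentiable and
$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\tfrac12\|s\|_H^2\qquad\text{for all }x,s.$$
In that case $q=\nabla f(x+s)-\nabla f(x)$ satisfies [23, Theorem 2.1.5]
$$\|q\|_{H^{-1}}^2\le\langle q,s\rangle\le\|s\|_H^2.\tag{1}$$

**The spectrum.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$. For $\kappa>0$, let $P_\kappa$ have the eigenvectors of $H$ and the eigenvalues $\max\{1,\lambda_i/\kappa\}$. Then $P_\kappa\succeq I$ and $P_\kappa\succeq H/\kappa$. We set
$$\Gamma_H(\kappa):=\log\det P_\kappa=\sum_{i:\lambda_i>\kappa}\log\frac{\lambda_i}\kappa\ \le\ \frac{\operatorname{tr}H}\kappa .$$

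**John position.** We call $H$ *admissible* for $\mathcal K$ if $\|x-x'\|_H\le1$ for all $x,x'\in\mathcal K$. We say that $\mathcal K$ is in *John position* if the ellipsoid of least volume containing it is the unit ball. Every convex body has an affine image in this position, unique up to an orthogonal map.

**Lemma 1.** *If $\mathcal K$ is in John position, then $0\in\mathcal K$ and every admissible $H$ has $\operatorname{tr}H\le d$.*

*Proof.* John's theorem [17] gives unit vectors $u_i\in\mathcal K$ and weights $\omega_i>0$ with $\sum\omega_iu_i=0$ and $\sum\omega_iu_iu_i^\top=I$. Hence $0\in\mathcal K$, and $\operatorname{tr}H=\sum\omega_i\|u_i\|_H^2\le\sum\omega_i=d$. ∎

### 2.2 The Fenchel game with an unknown norm

**The game.** The Fenchel game [27] has payoff $\langle x,y\rangle-f^*(y)$, where $f^*$ is the conjugate of $f$. Its output is the weighted average $w$ of the $x$-player's actions. We use two strategies for the $y$-player, and neither involves a norm.

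- *Best response* to $x$ plays a subgradient of $f$ at $x$.
- *Optimistic follow-the-leader* takes a guess $x$ of the opponent's next action and plays $\nabla f((1-\tau)w+\tau x)$. Here $\tau$ is the relative weight of the new round.

**Minimax rates.** A *method* knows $\mathcal K$ and may compute without limit. It makes $T$ queries anywhere in $\mathbb R^d$, each returning a value and a subgradient, and then outputs $w\in\mathcal K$. Its error is $f(w)-f_{\min}$, where $f_{\min}=\min_{\mathcal K}f$. Methods are deterministic unless we say otherwise. Define
$$\mathcal E_{\rm sm}(T,d)=\sup_{\mathcal K}\ \inf_{\text{method}}\ \sup_f\ \big(f(w)-f_{\min}\big),$$
where $f$ ranges over the functions that are $H$-smooth for some admissible $H$. Define $\mathcal E_{\rm Lip}(T,d)$ in the same way, with $H$-Lipschitz functions and arbitrary subgradient oracles.

An online learner chooses $x_t\in\mathcal K$ and then sees $y_t$. Its regret is $\max_{u\in\mathcal K}\sum_{t\le T}\langle y_t,x_t-u\rangle$. Let $\mathcal R(T,d)$ be the corresponding minimax value, over the sequences for which some admissible $H$ gives $\|y_t\|_{H^{-1}}\le1$ for all $t$.

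**Theorem 1.** *There are absolute constants $c,C,d_0>0$ such that the following hold for $d\ge d_0$. If $1\le T\le cd/\log d$, then*
$$c\min\Big\{\frac1T,\frac d{T^3\log d}\Big\}\le\mathcal E_{\rm sm}(T,d)\le C\min\Big\{\frac1T,\frac d{T^3}\Big\},\tag{2}$$
$$c\min\Big\{\frac1{\log d},\frac{\sqrt d}{T\sqrt{\log d}}\Big\}\le\mathcal E_{\rm Lip}(T,d)\le C\min\Big\{1,\frac{\sqrt d}T\Big\}.\tag{3}$$
*If $T\ge\sqrt{d\log d}$, then*
$$\frac{c\,d^{1/4}\sqrt T}{(\log d)^{3/4}}\le\mathcal R(T,d)\le2d^{1/4}\sqrt T.\tag{4}$$
*The upper bounds hold for all $T$ and $d$, with queries only in $\mathcal K$. The lower bound in (2) holds for quadratic $f$.*

**Affine invariance.** A method defined for all bodies is *affine-invariant* if, for every invertible affine map $\Phi$, its queries and output on $(\Phi\mathcal K,f\circ\Phi^{-1})$ are the images of those on $(\mathcal K,f)$.

Taking $\Phi=H^{1/2}$ turns a hard instance for (2) into a $1$-smooth quadratic on a body of diameter at most $1$, both in the standard norm. The error of an affine-invariant method is unchanged. So the lower bound in (2) applies to such methods under the classical Euclidean assumptions. Conversely, our algorithms commute with orthogonal maps, so they are affine-invariant when run in John position.

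## 3 Learning algorithms for an unknown norm

Our strategies exploit the fact that the unknown norm has few large eigenvalues. The following lemma makes this usable.

**Lemma 2.** *Suppose $\|b_i\|_{H^{-1}}\le1$ for $i=1,\dots,N$, and let $B=\sum_ib_ib_i^\top$. For all $\lambda,\kappa>0$,*
$$\log\det(I+B/\lambda)\le\Gamma_H(\kappa)+N\kappa/\lambda .$$

*Proof.* The left side is at most $\log\det(P_\kappa+B/\lambda)\le\log\det P_\kappa+\operatorname{tr}(P_\kappa^{-1}B)/\lambda$. Now use $P_\kappa^{-1}\preceq\kappa H^{-1}$. ∎

### 3.1 Follow the regularized leader over ellipsoids – EllipsoidFTRL

This learner proposes $x_t\in\mathcal K$ and receives a *cut* $c_t$, which defines the half-space $\{x:\langle c_t,x-x_t\rangle\le0\}$. It maintains an ellipsoid inside all the half-spaces so far. Only the center of the ellipsoid must lie in $\mathcal K$.

> **Algorithm 1: EllipsoidFTRL$[\sigma]$**
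>
> For $m\in\mathcal K$ and $\Sigma\succ0$, let
> $$\Psi(m,\Sigma)=\frac{|m|^2+\operatorname{tr}\Sigma}{\sigma^2}-\log\det\frac\Sigma{\sigma^2}-d .$$
> After the cuts $c_1,\dots,c_{t-1}$, propose $x_t$, where $(x_t,\Sigma_t)$ minimizes $\Psi$ subject to
> $$\langle c_s,x_s-m\rangle\ge\|c_s\|_\Sigma\qquad(s<t).$$

The program is strictly convex in $(m,\Sigma^{1/2})$. The function $\Psi$ is nonnegative and has compact sublevel sets. So there is a unique minimizer whenever the program is feasible.

**Lemma 3 (EllipsoidFTRL).** *Let $c_1,\dots,c_N$ be nonzero cuts. Suppose that some $u\in\mathcal K$ and $P\succeq I$ satisfy*
$$\langle c_t,x_t-u\rangle\ge\sigma\|c_t\|_{P^{-1}}\qquad(t\le N).$$
*Then the program remains feasible after these cuts, and*
$$N\le5\Big(\frac{|u|^2}{\sigma^2}+\log\det P\Big).$$

The matrix $P$ may be chosen in hindsight. A perceptron that was given $P$ would pay $\|u\|_P^2/\sigma^2$, whereas here $P$ enters only through its log-determinant.

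*Proof.* The pair $(u,\sigma^2P^{-1})$ satisfies every constraint, and its value is at most $|u|^2/\sigma^2+\log\det P$. Let $\Psi_t$ be the optimal value in round $t$. Since $\Psi_1\ge0$, it suffices to show $\Psi_{t+1}-\Psi_t\ge1/5$ for $t\le N$.

Diagonalize simultaneously, so that $\Sigma_t=AA^\top$ and $\Sigma_{t+1}=AD^2A^\top$ with $D$ positive diagonal. Put $\Delta=x_{t+1}-x_t$. The new constraint reads $-\langle c_t,\Delta\rangle\ge|DA^\top c_t|>0$. By Cauchy–Schwarz,
$$|D^{-1}A^{-1}\Delta|\ge1.\tag{5}$$

Consider the center $\bar m=(x_t+x_{t+1})/2\in\mathcal K$ with either of the matrices
$$\Sigma'=A\Big(\frac{I+D}2\Big)^2A^\top,\qquad\Sigma''=ADA^\top+\frac14\Delta\Delta^\top .$$
Both pairs are feasible in round $t$. Indeed, for $s<t$ we have
$$p:=\langle c_s,x_s-x_t\rangle\ge|A^\top c_s|,\qquad p':=\langle c_s,x_s-x_{t+1}\rangle\ge|DA^\top c_s| .$$
Then $\langle c_s,x_s-\bar m\rangle=(p+p')/2$, while
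$$\|c_s\|_{\Sigma'}\le\frac{p+p'}2,\qquad\|c_s\|_{\Sigma''}^2\le pp'+\frac{(p-p')^2}4=\Big(\frac{p+p'}2\Big)^2 .$$

For both pairs, the quantity $|m|^2+\operatorname{tr}\Sigma$ is at most its average over rounds $t$ and $t+1$. This follows from
$$|\bar m|^2+\frac{|\Delta|^2}4=\frac{|x_t|^2+|x_{t+1}|^2}2,\qquad D\preceq\Big(\frac{I+D}2\Big)^2\preceq\frac{I+D^2}2 .$$
The log-determinants of $\Sigma'$ and $\Sigma''$ exceed the average of $\log\det\Sigma_t$ and $\log\det\Sigma_{t+1}$ by, respectively,
$$\sum_i\log\frac{(1+D_{ii})^2}{4D_{ii}}\qquad\text{and}\qquad\log\Big(1+\frac14\sum_iD_{ii}\,(D^{-1}A^{-1}\Delta)_i^2\Big).$$
If some $D_{ii}\le1/2$, the first is at least $\log(9/8)$. Otherwise the second is, by (5). Optimality in round $t$ now gives $\Psi_t\le\frac12(\Psi_t+\Psi_{t+1})-\log\frac98$. Hence $\Psi_{t+1}-\Psi_t\ge2\log\frac98>\frac15$. ∎

### 3.2 Online Newton step – ONS

For regret, a known algorithm [14] suffices once it is placed in John position and regularized heavily. Let $x_1=0$ and $A_t=TI+\sum_{s\le t}y_sy_s^\top$. Let $x_{t+1}$ be the projection of $x_t-\gamma A_t^{-1}y_t$ onto $\mathcal K$ in the norm $\|\cdot\|_{A_t}$, where $\gamma=\sqrt T/d^{1/4}$.

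**Lemma 4 (ONS).** *Let $\mathcal K$ be in John position. If some admissible $H$ gives $\|y_t\|_{H^{-1}}\le1$ for all $t$, then the regret is at most $2d^{1/4}\sqrt T$.*

*Proof.* For $u\in\mathcal K$, the projection gives
$$\|x_{t+1}-u\|_{A_t}^2\le\|x_t-u\|_{A_{t-1}}^2+\langle y_t,x_t-u\rangle^2-2\gamma\langle y_t,x_t-u\rangle+\gamma^2\|y_t\|_{A_t^{-1}}^2 .$$
Admissibility gives $\langle y_t,x_t-u\rangle^2\le1$. Also
$$\|y_t\|_{A_t^{-1}}^2=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}} .$$
By Lemmas 1 and 2 with $\kappa=\sqrt d$ and $\lambda=T$, we have $\log\det(A_T/T)\le2\sqrt d$. Summing over $t$ and using $|u|\le1$ yields $2\gamma\sum_t\langle y_t,x_t-u\rangle\le2T+2\gamma^2\sqrt d=4T$. ∎

### 3.3 Related works

Algorithm 1 is the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [25] with a quadratic penalty added. The idea of comparing with an intermediate ellipsoid comes from the analysis of that method. The penalty is what removes the dimension from the bound. Rodomanov and Nesterov [24] give a different hybrid of subgradient and ellipsoid steps.

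AdaGrad and its relatives [9, 21] compete with the best preconditioner on special domains such as boxes and balls, and they have accelerated versions [10]. The lower bounds in (2) and (4) show that such guarantees cannot extend to all bodies. The calculation in Lemma 4 is the standard one [14, 26]. The trace bound is what replaces its usual factor $\sqrt d$ by $d^{1/4}$.

## 4 New algorithms

In this section $\mathcal K$ is any compact convex set that contains $0$ and lies in the ball $\{|x|\le R\}$. We write $u$ for a minimizer of $f$ on $\mathcal K$. The algorithms know $R$ and nothing about $H$.

### 4.1 Non-smooth optimization

Let the $x$-player use EllipsoidFTRL with $\sigma^2=12R^2/T$. Let the $y$-player best respond, so that $c_t\in\partial f(x_t)$. Stop after $T$ rounds, or earlier if $c_t=0$ or the program becomes infeasible. Output the best point queried.

**Theorem 2.** *If $f$ is $H$-Lipschitz, the error is at most $12R\sqrt{\operatorname{tr}H}/T$.*

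*Proof.* Put $\kappa=12\operatorname{tr}H/T$, so that the claimed bound is $\sigma\sqrt\kappa$. If it fails, then in every round
$$\langle c_t,x_t-u\rangle\ge f(x_t)-f_{\min}>\sigma\sqrt\kappa\ge\sigma\|c_t\|_{P_\kappa^{-1}} .$$
So the cuts are nonzero, and by Lemma 3 the method does not stop early. The same lemma gives $T\le5(T/12+T/12)$, a contradiction. ∎

### 4.2 An accelerated method that adapts to the spectrum

In the dynamic that [27] gives for Nesterov's method, the $y$-player guesses that its opponent will repeat its last action. We make three changes.

1. The guess comes from EllipsoidFTRL.
2. The $x$-player's metric $M$ is learned from gradient differences.
3. A round that fails to decrease $f$ enough gets weight zero, and supplies a cut instead.

Each round has the following form.

| Iterative description | Role in the Fenchel game |
|---|---|
| $x\gets$ current proposal of EllipsoidFTRL | guess of the next action |
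| $z\gets(1-\tau)w+\tau x$, $\quad y\gets\nabla f(z)$ | $y$-player: optimistic follow-the-leader |
| $v\gets\arg\min_{v\in\mathcal K}\ \langle y,v\rangle+\tau\Vert v-x\Vert_M^2$ | $x$-player: prescient mirror step from $x$ |
| $w'\gets(1-\tau)w+\tau v$ | new average, if the round is kept |

> **Algorithm 2: Halve$(w,\epsilon,n)$**
>
> Set $\tau=1/n$, $\sigma^2=R^2/n$, $\lambda=\epsilon n^2/(2R^2)$ and $M=\lambda I$. Start a fresh copy of EllipsoidFTRL$[\sigma]$.
>
> Repeatedly play the round above, put $s=w'-z$ and $q=\nabla f(w')-y$, and apply the first rule that fits.
>
> - **Metric.** If $\langle q,s\rangle>\|s\|_M^2$, set $M\gets M+qq^\top/\langle q,s\rangle$.
> - **Descent.** If $f(w')\le f(w)-\tau\epsilon/2$, set $w\gets w'$.
> - **Cut.** Otherwise, send $c=M(x-v)$ to EllipsoidFTRL.
>
> Return $w$ with *failure* as soon as $\log\det(M/\lambda)>4n$. Return $w$ with *success* as soon as more than $25n$ cuts have been sent or the program of EllipsoidFTRL is infeasible.

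**Lemma 5.** *In a cut round with $f(w)-f_{\min}>\epsilon$, we have $c\ne0$ and $\langle c,x-u\rangle\ge\sigma\sqrt\lambda\,\|c\|_{M^{-1}}$.*

*Proof.* Since $s=\tau(v-x)$ and the metric rule did not apply, $\langle q,s\rangle\le\tau^2\|c\|_{M^{-1}}^2$. Convexity, first at $w'$ and then at $z$, gives
$$f(w')\le f(z)+\langle y,w'-z\rangle+\langle q,s\rangle\le(1-\tau)f(w)+\tau f_{\min}+\tau\langle y,v-u\rangle+\tau^2\|c\|_{M^{-1}}^2 .$$
The optimality condition for $v$ gives
$$\langle y,v-u\rangle\le2\tau\langle c,v-u\rangle=2\tau\big(\langle c,x-u\rangle-\|c\|_{M^{-1}}^2\big).$$
Therefore
$$f(w')\le f(w)-\tau\epsilon+\tau^2\big(2\langle c,x-u\rangle-\|c\|_{M^{-1}}^2\big).$$
The descent rule did not apply either, and $\epsilon/(2\tau)=\sigma^2\lambda$. Hence
$$2\langle c,x-u\rangle>\|c\|_{M^{-1}}^2+\sigma^2\lambda\ge2\sigma\sqrt\lambda\,\|c\|_{M^{-1}} .$$
The strict inequality also shows that $c\ne0$. ∎

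**Lemma 6.** *Let $f$ be $H$-smooth, and suppose the input of Halve satisfies $f(w)-f_{\min}\le2\epsilon$.*

1. *The call ends within $37n$ rounds.*
2. *If it reports success, its output satisfies $f(w)-f_{\min}\le\epsilon$.*
3. *It reports success whenever $\Gamma_H\big(\epsilon n^2/(4R^2)\big)\le n$.*

*Proof.* (1) A metric round multiplies $\det M$ by
$$1+\frac{\|q\|_{M^{-1}}^2}{\langle q,s\rangle}\ge1+\frac{\langle q,s\rangle}{\|s\|_M^2}>2 .$$
So there are at most $6n+1$ metric rounds. Each descent round lowers $f(w)$ by at least $\epsilon/(2n)$, so there are at most $4n$ of them. There are at most $25n+1$ cut rounds.

(2) Suppose the call succeeds with error above $\epsilon$. The value $f(w)$ never increases, so Lemma 5 applies to every cut. The matrix $M$ only grows, so its conclusion also holds with the final $M$. Apply Lemma 3 with $P=M/\lambda$, for which $\log\det P\le4n$. It shows that the program is feasible and that there were at most $5(n+4n)$ cuts. This contradicts success.

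(3) By (1), each vector $q/\sqrt{\langle q,s\rangle}$ has $H^{-1}$-norm at most $1$. After $N$ metric rounds, Lemma 2 with $\kappa=\lambda/2$ gives
$$N\log2\le\log\det(M/\lambda)\le n+N/2 .$$
Thus $N\le6n$ and $\log\det(M/\lambda)\le4n$, so failure never occurs. ∎

Because success certifies progress, we can find $n$ by doubling.

> **Algorithm 3: Norm-free acceleration**
>
> Let $w$ be the least-norm minimizer of $\langle\nabla f(0),\cdot\rangle$ on $\mathcal K$. Put $\epsilon_0=\max_{v\in\mathcal K}\langle\nabla f(w),w-v\rangle$, and stop if $\epsilon_0=0$.
>
> For $j=1,2,\dots$, put $\epsilon_j=2^{-j}\epsilon_0$. Set $w\gets$ Halve$(w,\epsilon_j,n)$ for $n=1,2,4,\dots$ until a call succeeds.

**Theorem 3.** *Let $f$ be $H$-smooth and $0<\epsilon\le4\lambda_1R^2$. For every $\kappa>0$, Algorithm 3 reaches error at most $\epsilon$ within*
$$O\left(\min\left\{\Big(\frac{R^2\operatorname{tr}H}\epsilon\Big)^{1/3},\ \ R\sqrt{\frac\kappa\epsilon}+\big(1+\Gamma_H(\kappa)\big)\log\frac{8\lambda_1R^2}\epsilon\right\}\right)$$
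*oracle calls. In particular, its error after $T$ calls is $O(R^2\operatorname{tr}H/T^3)$.*

*Proof.* By convexity the initial error is at most $\epsilon_0$. The choice of $w$ and inequality (1) give
$$\epsilon_0\le\max_{v\in\mathcal K}\langle\nabla f(w)-\nabla f(0),w-v\rangle\le\|w\|_H\max_{v\in\mathcal K}\|w-v\|_H\le4\lambda_1R^2 .$$
By Lemma 6 and induction, stage $j$ ends with error at most $\epsilon_j$.

Let $n_j$ be the least positive integer with $\Gamma_H(\epsilon_jn_j^2/(4R^2))\le n_j$. Every call with $n\ge n_j$ succeeds, and each round makes two queries. So stage $j$ makes $O(n_j)$ queries. The trace bound on $\Gamma_H$ and its monotonicity give, respectively,
$$n_j\le\Big\lceil\big(4R^2\operatorname{tr}H/\epsilon_j\big)^{1/3}\Big\rceil,\qquad n_j\le1+2R\sqrt{\kappa/\epsilon_j}+\Gamma_H(\kappa).$$
The number inside the ceiling is at least $1$. Only stages with $\epsilon_j>\epsilon/2$ are needed, and there are at most $\log_2(8\lambda_1R^2/\epsilon)$ of them. Summing the geometric series proves the theorem. ∎

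For example, take $\kappa=\lambda_{k+1}$. The method then performs as if $f$ were $\lambda_{k+1}$-smooth, at an additive cost of $k+1$ calls times two logarithms. This holds for all $k$ at once.

*Proof of the upper bounds in Theorem 1.* Put $\mathcal K$ in John position, so that $R=1$ and $\operatorname{tr}H\le d$. Theorem 3, Theorem 2 and Lemma 4 give the bounds $O(d/T^3)$, $12\sqrt d/T$ and $2d^{1/4}\sqrt T$. Frank-Wolfe has error at most $8/(T+1)$ for a $1$-smooth function on a set of diameter $1$ [27], and this applies in the norm $\|\cdot\|_H$. Finally, an $H$-Lipschitz function varies by at most $1$ on $\mathcal K$. ∎

These bounds count oracle calls. Each round of Algorithm 3 solves convex programs, and finding the John position of a general body may be expensive. Theorems 2 and 3 do not need that position.

### 4.3 Related works

For quadratics, an additive price for outlying eigenvalues is a classical property of conjugate gradients [2]. Liu et al. [19] exploit decaying spectra for quadratics and for functions with a Lipschitz Hessian. Jiang and Mokhtari [16] accelerate a quasi-Newton method, also under a Lipschitz Hessian, with a rate that improves on $1/T^2$ once $T$ exceeds roughly $d$. Theorem 3 assumes no regularity of the Hessian, allows constraints, and does not involve $d$.

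Rates faster than the classical ones have recently been obtained when the domain is small relative to the unit ball of a given norm. See [6, 20] and the smooth counterparts cited in [20]. Our setting differs in that the norm is not given. The alternative between a descent step and a useful cut is in the spirit of linear coupling [1], and our metric update is the positive rank-one term of BFGS.

## 5 Lower bounds

The hard body is built from a tree, and the objective follows a hidden path in it. Seen along that path, the body resembles a staircase, which is small in a suitable Euclidean norm. That norm depends on the path, so the method cannot use it.

### 5.1 A hard body

Fix an integer $n\ge2$ such that
$$\theta:=\sqrt{\frac{n\log d}d}\le\frac1{50},\qquad\text{and put}\qquad\eta:=\theta\sqrt n=n\sqrt{\frac{\log d}d}.$$
Consider the words of length at most $n$ over an alphabet of $b=d^2$ letters. The *children* of a word $\nu$ are its one-letter extensions $\nu i$. A *subtree* is a set of nonempty words that is closed under taking nonempty prefixes.

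**Lemma 7.** *There are vectors $a_\nu\in\mathbb R^d$, indexed by the nonempty words, such that for every subtree $S$ of size $k$ and all $\beta\in\mathbb R^S$,*
$$(1-\delta_k)|\beta|\le\Big|\sum_{\nu\in S}\beta_\nu a_\nu\Big|\le(1+\delta_k)|\beta|,\qquad\delta_k=4\sqrt{\frac{k\log d}d}.$$

The proof is in Appendix A. Let $x_\nu$ be the sum of $a_\mu$ over the nonempty prefixes $\mu$ of $\nu$, including $\nu$ itself. Our body is
$$\mathcal K=\operatorname{conv}\{\pm x_\nu\}+\{x:|x|\le62\eta\}.$$

We record three consequences of Lemma 7. First, $|x_\nu|\le(1+4\theta)\sqrt n\le1.08\sqrt n$.

Second, a subtree of size at most $3n$ has $\delta_k\le7\theta$, so its Gram matrix is within $15\theta$ of $I$ in operator norm. Let $S$ be a subtree of size at most $2n$. Adjoin the prefixes of $\nu$ to $S$ and apply the Gram matrix to their indicator vector. This gives
$$\sum_{\mu\in S}\Big(\langle a_\mu,x_\nu\rangle-\mathbb 1[\mu\text{ is a prefix of }\nu]\Big)^2\le(15\eta)^2 .\tag{6}$$

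Third, the children and prefixes of a word $\nu$ of length less than $n$ form a subtree of size at most $2b$. Since $1+\delta_{2b}\le7\sqrt{b\log d/d}$,
$$\frac1b\sum_{i=1}^ba_{\nu i}a_{\nu i}^\top\preceq\frac{49\log d}d\,I.\tag{7}$$

For $0\le j\le n$, let $\mathbf 1_j\in\mathbb R^n$ have ones in its first $j$ coordinates and zeros elsewhere. Call $G\in\mathbb R^{n\times d}$ a *staircase matrix* if:

- its $n$ singular values lie in $[1/2,2]$;
- every $Gx_\nu$ is within distance $1+31\eta$ of some $\mathbf 1_j$;
- some $Gx_\nu$ is within distance $31\eta$ of $\mathbf 1_n$.

For $\xi\in\mathbb R^n$, write $\mathsf D\xi=(\xi_1,\xi_2-\xi_1,\dots,\xi_n-\xi_{n-1})$.

**Lemma 8.** *There are $\Lambda_1=O(1+\eta)$ and $\Lambda_2=O(\log d+\eta)$, depending only on $n$ and $d$, such that for every staircase matrix $G$:*

1. *some $u\in\mathcal K$ has $Gu=\mathbf 1_n$;*
2. *some admissible $H$ has $|\mathsf DGx|\le\Lambda_1\|x\|_H$ for all $x$;*
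3. *some admissible $H$ has $\|Gx\|_\infty\le\Lambda_2\|x\|_H$ for all $x$.*

*Proof.* For part 1, take $\nu$ as in the last condition and put $u=x_\nu+G^+(\mathbf 1_n-Gx_\nu)$, where $G^+$ is the pseudoinverse. The correction has length at most $62\eta$.

For $x\in\mathcal K$, the vector $Gx$ is a point of $\operatorname{conv}\{\pm\mathbf 1_j\}$ plus a vector of length at most $1+155\eta$. Moreover, if a Euclidean seminorm $p$ is at most $\rho$ on $\mathcal K$, then $\|x\|_H^2=(p(x)^2+\iota|x|^2)/(3\rho)^2$ is admissible for small $\iota>0$, and $p\le3\rho\|\cdot\|_H$.

For part 2, take $p(x)=|\mathsf DGx|$. Since $|\mathsf D\mathbf 1_j|\le\sqrt2$ and $\|\mathsf D\|\le2$, we may take $\rho=O(1+\eta)$.

For part 3, let $h=\lceil\log_2n\rceil+1$, and let $J$ range over the dyadic intervals in $\{1,\dots,n\}$, with indicator vectors $\chi_J$. Define
$$N(\xi)^2=\min\Big\{2|\zeta|^2+2h\sum_J\beta_J^2\ :\ \xi=\zeta+\sum_J\beta_J\chi_J\Big\}.$$
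This is a quotient of a Euclidean norm, so it is Euclidean. Each coordinate lies in at most $h$ intervals, so $\|\xi\|_\infty\le|\zeta|+\sqrt h|\beta|\le N(\xi)$ at the minimizer. Also $N(\xi)\le\sqrt2|\xi|$. Each initial segment is a disjoint union of at most $h$ dyadic intervals, so $N(\mathbf 1_j)\le\sqrt2h$. Thus $p(x)=N(Gx)$ is $O(h+\eta)$ on $\mathcal K$. ∎

### 5.2 Deterministic methods

The adversary will make each new direction orthogonal to all queries so far. The next lemma, proved in Appendix B, keeps the total correction small.

**Lemma 9.** *In each of $n$ rounds we are shown a finite family of vectors $p\in\mathbb R^n$, possibly depending on our earlier choices, over which the average of $pp^\top$ is at most $\gamma I$. Then we can choose one vector $p_t$ per round so that $\sum_tp_tp_t^\top\preceq4\gamma nI$.*

*Proof of the lower bounds in (2) and (3).* Take $n=T+1$, which is allowed when $c$ is small. Let $z_1,\dots,z_T$ be the queries, and treat the output as a last query $z_n$.

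*The adversary.* Start at the empty word $\nu_0$. On receiving $z_t$, extend an orthonormal family to $e_1,\dots,e_t$ so that its span contains $z_1,\dots,z_t$. To each child $\mu$ of $\nu_{t-1}$, associate
$$p=(\langle a_\mu,e_1\rangle,\dots,\langle a_\mu,e_t\rangle,0,\dots,0)\in\mathbb R^n.$$
By (7), Lemma 9 applies with $\gamma=49\log d/d$. Let $\nu_t$ be the child it selects, and set
$$g_t=a_{\nu_t}-\sum_{s\le t}\langle a_{\nu_t},e_s\rangle e_s .$$
Then
$$\langle g_t,z_s\rangle=0\qquad\text{whenever }s\le t.\tag{8}$$

Let $G$ have rows $g_t$ and let $A$ have rows $a_{\nu_t}$. Lemma 9 gives $\|G-A\|\le14\theta$, so the singular values of $G$ lie in $[1-18\theta,1+18\theta]$. If $j$ is the length of the common prefix of $\nu$ and $\nu_n$, then (6) gives
$$|Gx_\nu-\mathbf 1_j|\le15\eta+14\theta\cdot1.08\sqrt n\le31\eta .$$
So $G$ is a staircase matrix.

*Smooth case.* Write $\xi=Gx$ and $\xi_0=1$, and let
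$$f(x)=\frac12\sum_{t=1}^n(\xi_t-\xi_{t-1})^2 .$$
By (8), the terms with $t>s$ vanish at $z_s$, together with their gradients. So the adversary can answer the query $z_s$ using only $g_1,\dots,g_s$.

At the output $\xi_n=0$, so $f(z_n)\ge1/(2n)$ by Cauchy–Schwarz. By Lemma 8, $f_{\min}=0$, and $f/\Lambda_1^2$ is $H$-smooth for an admissible $H$. The scale $\Lambda_1$ is known in advance, so the adversary can answer for $f/\Lambda_1^2$ throughout. The error is at least
$$\frac1{2n\Lambda_1^2}=\Omega\Big(\frac1{n+n^3\log d/d}\Big).$$

*Non-smooth case.* Let $f(x)=\max_{t\le n}\,(-\langle g_t,x\rangle)$, and let the oracle use the least maximizing index. By (8), this index is at most $s$ at $z_s$, so the answer again depends only on $g_1,\dots,g_s$. We have $f(z_n)\ge0$. By Lemma 8, $f_{\min}\le-1$, and $f/\Lambda_2$ is $H$-Lipschitz for an admissible $H$. On $f/\Lambda_2$ the error is at least $1/\Lambda_2=\Omega(1/(\log d+\eta))$. ∎

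### 5.3 Online learners

*Proof of the lower bound in (4).* Take $n=\lfloor\sqrt{d\log d}\rfloor$, which is allowed for large $d$. Then $\eta\le\log d$ and $\Lambda_2=O(\log d)$. Form $n$ blocks of $m=\lfloor T/n\rfloor$ rounds, and play zero in any remaining rounds.

Start at the empty word $\nu_0$. In block $t$, with $\nu=\nu_{t-1}$, play $\pm(a_{\nu1}-a_{\nu2})/\Lambda_2$ with independent uniform signs. Let $Z_t$ be the sum of these signs. Name the two children $\nu_t$ and $\nu_t'$ so that the loss vectors of the block sum to
$$-|Z_t|\,g_t/\Lambda_2,\qquad g_t=a_{\nu_t}-a_{\nu_t'} .$$

The words $\nu_t,\nu_t'$ form a subtree of size $2n$. So the matrix $G$ with rows $g_t$ has singular values between $\sqrt2(1-7\theta)$ and $\sqrt2(1+7\theta)$. Any word $\nu$ has at most one $\nu_t'$ as a prefix, and $\nu_n$ has none. By (6), every $Gx_\nu$ is therefore within $1+22\eta$ of some $\mathbf 1_j$, and $Gx_{\nu_n}$ is within $22\eta$ of $\mathbf 1_n$. Hence $G$ is a staircase matrix.

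By Lemma 8(3), every realized sequence satisfies $\|y_t\|_{H^{-1}}\le1$ for an admissible $H$. The learner's expected loss is zero. The point $u$ of Lemma 8(1) has loss $-\sum_t|Z_t|/\Lambda_2$. Khintchine's inequality gives $\mathbb E|Z_t|\ge\sqrt{m/2}$, and $m\ge T/(2n)$. So the expected regret is at least $\sqrt{nT}/(2\Lambda_2)$, even for a randomized learner. This completes the proof of Theorem 1. ∎

### 5.4 Randomized methods

We do not determine the optimal randomized rate for the two optimization problems. The same body does show that randomization cannot avoid a polynomial dependence on $d$.

**Proposition 4.** *Let $n=T+1$ and $d\ge10^4n^3\log d$. Every randomized method that queries only in $\mathcal K$ has expected error $\Omega(1/T)$ on some function that is $H$-smooth for an admissible $H$.*

*Proof.* Draw a word of length $n$ uniformly, with prefixes $\nu_t$. The matrix $G$ with rows $a_{\nu_t}$ is a staircase matrix by Lemma 7 and (6). With $\xi=Gx$ and $\xi_0=1$, let
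$$f(x)=\frac12\sum_{t=1}^n\Big(|\xi_t-\xi_{t-1}|-\frac1{2n}\Big)_+^2 .$$
By Lemma 8, $f_{\min}=0$ and $f/\Lambda_1^2$ is in the class, where now $\Lambda_1=O(1)$.

Every $z\in\mathcal K$ has $|z|\le3\sqrt n$. Since $\delta_{601n^3}\le1$, any $600n^3$ children $\mu$ of one word satisfy $\sum_\mu\langle a_\mu,z\rangle^2\le36n$. So fewer than $600n^3$ of its children have $|\langle a_\mu,z\rangle|>1/(4n)$.

Fix the method's random seed, and answer its $s$-th query with the first $s$ terms of $f$. Then $z_s$ depends only on $\nu_{s-1}$. By a union bound, with probability at least $1-600n^5/b\ge1/2$ we have $|\langle a_{\nu_t},z_s\rangle|\le1/(4n)$ for all $s\le t$.

On this event the answers agree with those of $f$, and the output has $\xi_n\le1/8$. The $n$ positive parts then sum to at least $3/8$, so $f(z_n)\ge9/(128n)$. Averaging over the seed and the word gives one fixed hard function. ∎

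### 5.5 Related works

The lower bounds of [12, 15, 18] for Frank-Wolfe type methods restrict access to $\mathcal K$ to linear minimization. Ours give the method all of $\mathcal K$. Guzmán and Nemirovski [13] show that Frank-Wolfe is nearly optimal on the cube for $\ell_\infty$-smooth functions. On that class no preconditioner gives $1/T^2$, whereas each of our smooth instances has one that does.

Several ingredients are borrowed. The chain quadratic and the orthogonalizing adversary are from [22, 23]. Near-isometry on subtrees is from model-based compressed sensing [3]. Lemma 9 is the upper barrier argument of Batson, Spielman and Srivastava [4]. The blocks of random signs follow [5], and the flattened chain in Proposition 4 follows [28].

## Appendix A. Proof of Lemma 7

Draw the $a_\nu$ independently from $N(0,I/d)$. We use the following bound of Davidson and Szarek [8, Theorem II.13]. If $X$ is a $d\times k$ matrix with independent $N(0,1/d)$ entries, then with probability at least $1-2e^{-r^2/2}$,
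$$\big|\,|X\beta|-|\beta|\,\big|\le\frac{\sqrt k+r}{\sqrt d}\,|\beta|\qquad\text{for all }\beta\in\mathbb R^k.$$
For $k>d$, the lower estimate on $|X\beta|$ is vacuous.

A depth-first traversal encodes a subtree of size $k$ by $2k$ up or down moves and $k$ letters. So there are at most $(4b)^k$ such subtrees. Take $r^2=2k\log(16b)$. The total failure probability is at most $\sum_{k\ge1}2\cdot4^{-k}<1$. Finally, $1+\sqrt{2\log(16d^2)}\le4\sqrt{\log d}$ for $d\ge4$. ∎

## Appendix B. Proof of Lemma 9

Let $B$ be the sum of $p_sp_s^\top$ over the first $t$ rounds, and let $\ell=2\gamma(n+t)$. We maintain
$$B\prec\ell I,\qquad\operatorname{tr}(\ell I-B)^{-1}\le\frac1{2\gamma}.$$
This holds at $t=0$, and at $t=n$ it gives the lemma.

Put $W=(\ell I-B)^{-1}$ and $V=((\ell+2\gamma)I-B)^{-1}$. Then
$$\operatorname{tr}W-\operatorname{tr}V=2\gamma\operatorname{tr}(WV)\ge2\gamma\operatorname{tr}V^2>0 .$$
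So over the next family, the average of
$$\frac{p^\top V^2p}{\operatorname{tr}W-\operatorname{tr}V}+p^\top Vp$$
is at most $\frac12+\gamma\operatorname{tr}V<1$. Choose $p$ for which this quantity is below $1$. Then $p^\top Vp<1$, so $B+pp^\top\prec(\ell+2\gamma)I$. By the Sherman–Morrison formula, the new trace is
$$\operatorname{tr}V+\frac{p^\top V^2p}{1-p^\top Vp}\le\operatorname{tr}W .$$
This restores the invariant. ∎
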